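# A Linear-Time House-Monotone Quota Method of Apportionment with Polylogarithmic Access to Single Seats

Claude

*Autonomous unpublished manuscript*

**Abstract.** An apportionment method turns the vote counts of $n$ parties into a division of $k$ seats. The usual divisor methods can be evaluated in time $O(n)$ and are house monotone, but they may miss a party's proportional share by more than one seat.

House-monotone methods that round every share up or down have been known since the 1970s. The published ones proceed seat by seat, or solve a matching problem with a vertex for each seat.

We construct such a method that runs in worst-case time $O(n)$, for integer votes on a word RAM on which $k$ and the vote total $V$ fit into $O(1)$ words. After $O(n)$ preprocessing, it finds the seat count of one party, or the owner of one seat, for any house size in time $O(\log^2 V)$. In contrast, we show that the classical Quota method is NP-hard to evaluate when the input is given in binary.

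## 1 Introduction

Suppose that $k$ identical, indivisible items are to be shared in proportion to given numbers $v_1,\dots,v_n$ with sum $V$. The items may be seats in a parliament, time slices of a processor, or states of an entropy coder. We use the language of elections and speak of *seats*, *parties*, *votes* $v_i$ and *house size* $k$. An *apportionment method* maps the votes and the house size to nonnegative integers $s_1,\dots,s_n$ with sum $k$.

Reitzig and Wild [RW15] begin their study of fast apportionment with three classical requirements.

- **(P1) Pairwise vote monotonicity.** A change of votes never moves seats from a party whose votes went up to one whose votes went down.
- **(P2) House monotonicity.** For fixed votes, each $s_i$ is nondecreasing in $k$.
- **(P3) Quota rule.** We always have $\lfloor kv_i/V\rfloor\le s_i\le\lceil kv_i/V\rceil$.

Under mild regularity assumptions, Balinski and Young [BY01] prove that (P1) characterizes the divisor methods, implies (P2), and excludes (P3). This leaves two maximal combinations: (P1) with (P2), and (P2) with (P3).

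For the first combination, optimal algorithms exist. Cheng and Eppstein [CE14] evaluate every divisor method with an almost linear divisor sequence in time $O(n)$, however large the house is. Reitzig and Wild obtain the same bound more simply, by sandwiching the answer and making one call to rank selection.

The second combination is attained by the Quota method of Balinski and Young [BY75] and by its relatives [Sti79]. The same problem appears as chairman assignment [Tij80; AHMP09], just-in-time sequencing [SY93], proportionate-fair scheduling [BCPV96] and table construction for entropy coders [SDB25]. Recent work describes all solutions by matchings and flows [GPP22; CCS+25]. All these constructions treat each seat separately. They take at least $\min\{k,V\}$ steps, which can be exponential in the length of the input.

We show that the second combination can be had as fast as the first (Table 1). Our method can also answer a question about one party or one seat without looking at most of the input. With $O(n)$ words of memory, such a query takes time $O(\log^2V)$. These bounds are deterministic and worst-case, and they hold for integer votes on a word RAM.

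| Method | (P1) | (P2) | (P3) | Computing the allocation |
|---|---|---|---|---|
| Almost linear divisor methods | yes | yes | no | $O(n)$ [CE14; RW15] |
| Largest remainders | no | no | yes | $O(n)$, by rank selection |
| Quota method [BY75] | no | yes | yes | NP-hard for binary input (Theorem 8) |
| MergeAndInsert | no | yes | yes | $O(n)$ (Theorem 7) |

*Table 1: Properties and worst-case costs of apportionment methods.*

Some of our ingredients are known. Matching seats to time windows is the approach of Steiner and Yeomans [SY93]. Brauner et al. [BCGK05] formalize what it means to evaluate single entries of an exponentially long schedule. Moir and Ramamurthy [MR99] propose bundling several tasks of a fair schedule into one. Bundling can violate the quota rule for the members, and the usual remedy is to inflate the weight of the bundle [HA01], for which a full house has no room.

We add two ideas. First, certain triples of parties can be bundled at no loss, and such triples are so frequent that only $O(\log^2V)$ parties remain. Second, the remaining parties can be inserted from small to large with only local changes to the seat order.

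Section 2 sets up the problem and the machine model. Section 3 develops the algorithm, and Section 4 compares it with earlier methods. The appendices discuss the scope of the method, prove the lemmata, and list the notation.

## 2 Quota Methods Formalized

Let the votes be positive integers with $V\ge2$. Party $i$ has $v_i$ *claims* $c=(i,j)$, $j\in[1..v_i]$. The *window* of such a claim is

$$W_c=(a_c,b_c]:=\Bigl(\frac{j-1}{v_i},\ \frac{j}{v_i}\Bigr].$$

Its ends are the values that the methods of smallest and greatest divisors attach to the $j$th seat of party $i$. A traditional divisor method marks a point between these ends by a fixed rule, and then has to find the $k$th smallest mark. We will instead choose the marks so that they form an arithmetic progression.

A *placement* is a bijection $h$ from the set of all claims to $[1..V]$ such that $h(c)/V\in W_c$ for every $c$. We continue it periodically by $h(i,j+v_i)=h(i,j)+V$ and put

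$$s_i(k):=|\{j\ge1: h(i,j)\le k\}|.$$

The windows of a party are disjoint and ordered, so $h(i,j)$ increases with $j$.

**Lemma 1.** *The allocations $\mathbf s(k)$ of a placement satisfy (P2) and (P3).*

Indeed, (P2) holds by definition. For (P3), note that $j\le kv_i/V$ implies $h(i,j)\le k$, and that $j-1\ge kv_i/V$ implies $h(i,j)>k$.

Besides the whole vector $\mathbf s(k)$, we consider three *queries*:

- $\mathrm{seats}(i,k)$ returns $s_i(k)$;
- $\mathrm{owner}(k)$ returns the pair $(i,j)$ with $h(i,j)=k$;
- $\mathrm{place}(i,j)$ returns $h(i,j)$.

All our matchings come from one rule. Take nondecreasing functions $\varphi,\psi:\mathbb R\to\mathbb Z$ and a finite family of nonempty intervals $(a,b]$, each belonging to a party. An interval $(a,b]$ *admits* the integer $t$ if $\varphi(a)<t\le\psi(b)$. The *greedy rule* goes through the integers in increasing order. Among the unserved intervals that admit the current integer, it serves the one with the smallest right end, if there is any. Ties are broken by party index. The following is a standard consequence of the theorems of Hall and Glover.

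**Lemma 2.** *Let $N(x,y)$ be the number of intervals of the family that lie in $(x,y]$. Suppose that*

$$N(x,y)\le\psi(y)-\varphi(x)\tag{1}$$

*whenever $x$ is a left end, $y$ is a right end and $N(x,y)\ge1$. Then the greedy rule serves every interval.*

We measure time on a word RAM with the standard operations, including multiplication and division. We assume that $V$, $k$ and all query arguments fit into $O(1)$ words. We use three known tools, together with the usual constants that depend only on the word size $w$.

1. Rank selection takes linear time [BFP+73].
2. The bit length of a word can be found in constant time [FW93].
3. A set of $w^{O(1)}$ words can be maintained in linear space, with constant time per insertion, deletion and successor search [PT14].

We call sets as in the third item *small*. They give us dictionaries, priority queues and linear-time sorting for $O(\log V)$ keys of $O(\log V)$ bits. A fraction $x\in[0,1]$ with denominator at most $V$ can serve as a key, since $x\mapsto\lfloor V^2x\rfloor$ is strictly increasing on such fractions. Equal keys are distinguished by appending an index.

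## 3 Fast Apportionment by Merging and Insertion

We first reduce the number of parties. Suppose that we replace some parties by a single one with the sum $U$ of their votes. This is harmless if their claims can be matched to those of the new party so that each new window lies *inside* the corresponding old one. Wherever a claim of the new party is placed later, it can then be handed to its partner.

Such a matching need not exist, even for parties of similar size. For votes $(3,5,5)$, two claims have the window $(2/5,3/5]$, and it contains only one window of a party with $13$ votes. A simple condition removes the obstacle. We call three parties with votes $u_1\le u_2\le u_3$ a *good triple* if

$$u_3<2u_1\qquad\text{and}\qquad 2u_2\le u_1+u_3.\tag{2}$$

**Lemma 3.** *For a good triple with vote total $U$, there is a bijection $g$ from its claims to $[1..U]$ such that*

$$\Bigl(\frac{g(c)-1}{U},\ \frac{g(c)}{U}\Bigr]\subseteq W_c\qquad\text{for all }c.$$

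*Given the three vote counts, one can evaluate $g$, $g^{-1}$ and $r_i(t):=|\{j:g(i,j)\le t\}|$ in constant time.*

The proof shows that the greedy rule succeeds, and that it can always be restarted a bounded number of steps before the point of interest. This proof and those of the other lemmata are in Appendix B.

Good triples can be found by rank selection. Let the *class* of a party with $u$ votes be $\lfloor\log_2u\rfloor$.

**Algorithm 1: Merge.** Process the nonempty classes $\ell$ in increasing order, including those that become nonempty along the way. If class $\ell$ has $n_\ell\ge3$ members when its turn comes, do the following once.

- **Step 1.** Set aside its $p:=\lfloor n_\ell/3\rfloor$ largest members. Let $\tau$ be the smallest vote count among them.
- **Step 2.** Put each other member into a bucket given by the bit length of $\tau-u$, where $u$ is its vote count. The bit length of $0$ is $0$.
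- **Step 3.** Form disjoint pairs within buckets, until there are $p$ pairs or no further pair exists.
- **Step 4.** Complete each pair by a different party from Step 1. Replace each resulting triple by one party with the sum of the votes.

We regard a new party as the parent of the three it replaces. This yields a forest whose leaves are the original parties. The parties left at the end are its *roots*, and their votes still sum to $V$.

**Lemma 4.** *Merge runs in time linear in the number of parties given to it, and it merges only good triples. Every parent has a higher class than its children. At most $2\ell+4$ roots belong to class $\ell$.*

Hence there are $m=O(\min\{n,\log^2V\})$ roots, and the forest has height at most $\min\{n,\log_2V\}$.

It remains to place the claims of the roots. We add them in batches, so we need a notion of placement for an arbitrary set $\mathcal C$ of claims. Spread one unit of mass evenly over each window, and let

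$$F_{\mathcal C}(x):=\sum_{c\in\mathcal C}\frac{|W_c\cap(-\infty,x]|}{|W_c|}$$

be the mass up to $x$. For a bijection $h:\mathcal C\to[1..|\mathcal C|]$, the *position* $\operatorname{pos}(c)$ is the least $x$ with $F_{\mathcal C}(x)\ge h(c)$. Thus

$$\operatorname{pos}(c)\in(x,y]\iff F_{\mathcal C}(x)<h(c)\le F_{\mathcal C}(y).\tag{3}$$

We call $h$ a *numbering* if $\operatorname{pos}(c)\in W_c$ for all $c\in\mathcal C$. If $\mathcal C$ consists of all claims of some parties with vote total $P$, then $F_{\mathcal C}(x)=Px$ on $[0,1]$ and $\operatorname{pos}(c)=h(c)/P$. In that case a numbering is the same as a placement for these parties.

The next lemma says that adding claims inside an interval never forces a change of position outside it.

**Lemma 5.** *Partition $\mathbb R$ into cells of the form $(\lambda,\rho]$. Let $\mathcal C$ have a numbering, and let $\mathcal D$ be a set of further claims, each with its window inside one cell. For each cell $J$, take the claims of $\mathcal C$ with position in $J$ and the claims of $\mathcal D$ with window in $J$. Apply the greedy rule to their intervals $W_c\cap J$, with $\varphi=\psi=\lfloor F_{\mathcal C\cup\mathcal D}\rfloor$.*

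*The result is a numbering of $\mathcal C\cup\mathcal D$ in which every claim of $\mathcal C$ stays in its cell.*

The windows of class $\ell$ have length at most $L=2^{-\ell}$. We cover them with two shifted grids. The *even cells* are the intervals $(2tL,(2t+2)L]$ for $t\in\mathbb Z$, and the *odd cells* are their translates by $L$. A window that lies in no even cell has some point $2tL$ in its interior, so it lies in the odd cell around that point.

**Algorithm 2: Insert.** Start with no claims. For every class $\ell$ that contains a root, in increasing order, carry out the following *stage*.

- **Step 1.** Add those claims of the roots of class $\ell$ whose windows lie in no even cell. Use Lemma 5 with the odd cells.
- **Step 2.** Add the other claims of these roots. Use Lemma 5 with the even cells.

This defines a placement for the roots. Stage $\ell$ moves every earlier claim by less than $4L$. Since $L$ at least halves from one stage to the next, we also have:

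$$\text{all stages after stage }\ell\text{ together move a claim by less than }4L.\tag{4}$$

We never run Insert in full, but only follow what happens near one point. Between stages, the *view of radius $R$ around $z$* is the list of all claims with position in $(z-R,z+R]$, together with their numbers. Let $P_\ell$ be the vote total of the roots of class at most $\ell$.

**Lemma 6.** *Let $z\in[0,1]$ be a fraction with denominator at most $V$, and let $L=2^{-\ell}$. From the view of radius $16L$ around $z$ before stage $\ell$, one can compute the view of radius $12L$ around $z$ after that stage in time $O(P_\ell L)$.*

Roots from much lower classes contribute little to this cost. A root with $u$ votes and class $\ell'$ contributes at most $u\sum_{\ell\ge\ell'}2^{-\ell}<4$ to the sum over all stages. Therefore

$$\sum_{\ell}P_\ell\,2^{-\ell}<4m.\tag{5}$$

We can now assemble the method.

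**Algorithm 3: MergeAndInsert$(\mathbf v,k)$**, for $k\ge1$.

- **Step 1.** Write $k=qV+k'$ with $k'\in[1..V]$, and set $z:=k'/V$.
- **Step 2.** Run Merge.
- **Step 3.** Start with the empty view around $z$. For each stage $\ell$ of Insert, with $L=2^{-\ell}$:
  - **Step 3.1.** Cut the current view down to radius $16L$.
  - **Step 3.2.** Compute the view of radius $12L$ after the stage, by Lemma 6.
  - **Step 3.3.** For each claim in this view whose window contains $z$, record its position with its root.
- **Step 4.** Give a root with $u$ votes $\lceil uz\rceil$ seats if its last recorded position is at most $z$, and $\lceil uz\rceil-1$ seats otherwise.
- **Step 5.** Go down the forest. If a parent has $t$ seats, give $r_1(t),r_2(t),r_3(t)$ seats to its children, by Lemma 3.
- **Step 6.** Add $qv_i$ seats to each original party $i$, and return the result.

**Theorem 7.** *Let the votes be positive integers with sum $V\ge2$, and assume the word RAM of Section 2.*

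1. *MergeAndInsert is an apportionment method that satisfies (P2) and (P3). It runs in worst-case time $O(n)$.*
2. *After $O(n)$ preprocessing and with $O(n)$ words of memory, the queries seats, owner and place for this method take worst-case time $O(\min\{n,\log^2V\})$ each.*
3. *When one vote count changes, the data structure can be updated in worst-case time $O(\log^2V)$, where $V$ is the larger of the two totals. It then represents a placement for the new votes, which may depend on the order of past updates.*

**Proof.** We first describe the placement that the algorithm evaluates. Apply the bijections of Lemma 3 along the path from an original party to its root. This maps the original claims $c$ bijectively to the claims $\hat c$ of the roots, with $W_{\hat c}\subseteq W_c$. Let $h(c)$ be the number that Insert gives to $\hat c$. Then $h(c)/V\in W_{\hat c}\subseteq W_c$, so $h$ is a placement. It does not depend on $k$, and by Lemma 1 its allocations satisfy (P2) and (P3).

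Next we show that the algorithm returns $\mathbf s(k)$. By periodicity we may assume $k\le V$. Step 3.1 is always possible, because the preceding stage leaves a view of radius at least $24L$.

Fix a root with $u$ votes, and let $c$ be its claim with $z\in W_c$. This claim has index $\lceil uz\rceil$. All earlier claims of the root end up at positions below $z$, and all later ones at positions above $z$. So we only need to decide whether the final position of $c$ is at most $z$.

A position of $c$ is recorded in its own stage, since it is then within distance $L$ of $z$. If a position is recorded in the last stage, that position is final. Otherwise consider the stage that follows the last record, and let $L$ be its parameter. After this stage $c$ is outside the view, so its distance from $z$ is at least $12L$. It has moved by less than $4L$ in this stage, and by (4) it moves by less than $4L$ afterwards. Its last recorded position and its final position thus lie on the same side of $z$. Hence Step 4 is correct.

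For any party in the forest, the claims that receive one of the first $k$ seats form an initial segment of its claims. If this segment has length $t$ for a parent, then it has length $r_i(t)$ for child $i$, by the definition of $r_i$. Hence Step 5 is correct.

Step 2 takes time $O(n)$ by Lemma 4. Steps 3 and 4 take time $O(m)$ by Lemma 6 and (5). Step 5 takes constant time for each of the at most $n/2$ parents. This proves part 1.

For part 2, we store the forest and the list of roots ordered by class, and we reduce each query to one period. For $\mathrm{seats}(i,k)$, we run Steps 3 and 4, and then Step 5 only along the path to leaf $i$. For $\mathrm{owner}(k)$, the last view contains the root claim with number $k$. We follow it down to a leaf using the maps $g^{-1}$.

For $\mathrm{place}(i,j)$, we use the maps $g$ to find the root claim $\hat c$. Up to and including its own stage, we compute views around $b_{\hat c}$. After that stage and each later one, we move the center to the current position of $\hat c$. The center moves by less than $4L$, so the known view of radius $12L$ contains the view of radius $8L$ around the new center. That suffices for the next stage. The last view gives the number of $\hat c$.

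Each query takes time $O(m)$ plus time proportional to the height of the forest. Lemma 4 now gives part 2.

For part 3, delete the at most $\log_2V$ proper ancestors of the affected leaf, and change its vote count. All remaining triples are untouched, and there are $O(\log^2V)$ roots. Run Merge on these roots. By Lemma 4, this takes time $O(\log^2V)$ and restores all properties of the forest that we used above. $\square$

## 4 Comparison of Methods

The bound $O(n)$ is optimal, as the output has $n$ entries. It matches the bound for divisor methods in [CE14; RW15]. Those algorithms inspect all parties anew for each house size, even if only one seat count is wanted.

For methods with (P2) and (P3), fast queries could previously be obtained by tabulating a period of $V$ seats. Theorem 7 replaces this table by $O(n)$ words. For example, the coders in [SDB25] encode by a place query and decode by an owner query. Likewise, a scheduler for one processor and fixed weights can keep every task less than one time slice from its share while remembering nothing about the past but the current time.

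One may ask whether a new method was needed, or whether the classical one could be accelerated. The *Quota method* [BY75] hands out the seats $t=1,2,\dots$ in turn. Party $i$ is *eligible* for seat $t$ if its current seat count satisfies $s_i<tv_i/V$. The seat goes to an eligible party with the smallest value of $(s_i+1)/v_i$.

A party of lowest priority must therefore wait until all others are ineligible at once. This resembles response-time computation in real-time scheduling, which Eisenbrand and Rothvoß [ER08] proved NP-hard. We give a direct reduction for our setting.

**Theorem 8.** *If the votes and the house size are given in binary, it is NP-hard to compute the allocation of the Quota method, under any rule for breaking ties.*

**Proof.** We reduce from Clique. Take a graph with $N$ vertices and $E$ edges, and an integer $\kappa\in[2..N]$ with $\binom\kappa2\le E$. Put $B:=E-\binom\kappa2+1$.

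We need an integer $Q\ge6B+3$, polynomial in $N$, and distinct primes $\pi_1,\dots,\pi_N$ in $(Q,(1+1/\kappa)Q]$. By Chebyshev's bounds, $(X,2X]$ contains $\Omega(X/\log X)$ primes. Choose a polynomially large multiple $X\ge6B+3$ of $\kappa$ for which there are at least $\kappa N$ of them. One of the $\kappa$ equal parts of $(X,2X]$ contains $N$ primes, and we let $Q$ be its left end. The primes can be found by trial division.

Put $K:=Q^{\kappa+1}$. A product of $\kappa$ of our primes is less than $3K/Q$, and a product of $\kappa+1$ of them exceeds $K$. For an edge $e=\{\alpha,\beta\}$ let $q_e:=\pi_\alpha\pi_\beta$, so that $q_e<4Q^2\le K$. Finally, set

$$C:=5BQ^2,\qquad\gamma:=\frac{2B+1}{2K}<\frac12,\qquad M:=C+E+1.$$

We describe the parties by rational weights. The *large* parties are

- $C$ parties of weight $1$,
- for each edge $e$, two parties of weights $1/q_e$ and $1-1/q_e$, and
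- one party of weight $1-\gamma$.

There are also $2B+1$ *tiny* parties of weight $1/(2K)$. The weights sum to $M$. Multiplying them by $2K\prod_\alpha\pi_\alpha$ gives integer votes of polynomial length. The house size is $k:=MK$. We show that some tiny party gets a seat if and only if the graph has a clique of size $\kappa$.

Consider a seat $t\le k$ and put $x:=t/M\le K$. A party of weight $\omega$ with $s$ seats is eligible if $s<\omega x$. An eligible large party has

$$(s+1)/\omega<x+1/\omega\le2K,$$

whereas this ratio is at least $2K$ for every tiny party. So a tiny party is chosen only if no large party is eligible.

Let $D(x)$ be the sum of $\lceil\omega x\rceil$ over the large parties. If $t$ is the first seat given to a tiny party, then the large parties hold $t-1$ seats and are all ineligible, so $D(t/M)\le t-1$. Conversely, the large parties can hold at most $D(t/M)$ of the first $t$ seats. Hence a tiny party gets a seat if and only if

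$$D(x)\le Mx-1\quad\text{for some }x=t/M\text{ with }t\in[1..k].\tag{6}$$

For an integer $y\ge1$, let $H(y)$ be the number of edges $e$ with $q_e\mid y$. The edge parties contribute exactly $Ey+E-H(y)$ to $D(y)$.

Suppose that there is a clique of size $\kappa$. Let $y$ be the largest multiple of the product of its primes with $y\le K$. Then $H(y)\ge\binom\kappa2$ and

$$\gamma y>(B+\tfrac12)(1-3/Q)\ge B.$$

So $\lceil(1-\gamma)y\rceil\le y-B$, and $D(y)\le My+E-\binom\kappa2-B=My-1$. This is (6).

Now suppose that (6) holds. Put $y:=\lceil x\rceil\in[1..K]$ and $\eta:=y-x$. From $D(x)\ge(M-\gamma)x+C\eta$ we get $C\eta\le\gamma x-1<B$, so $\eta<1/(5Q^2)$.

For a party of weight $\omega$ that belongs to edge $e$, the number $\omega y$ is a multiple of $1/q_e$, and $0\le\omega y-\omega x<1/q_e$. Therefore $\lceil\omega x\rceil=\lceil\omega y\rceil$. Moreover, $(1-\gamma)x=y-\eta-\gamma x>y-B-1$. Together these facts give

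$$My-1\ge D(x)\ge My+E-H(y)-B,$$

that is, $H(y)\ge\binom\kappa2$. At most $\kappa$ of our primes divide $y$. Their vertices span $\binom\kappa2$ edges, so they form a clique of size $\kappa$. $\square$

MergeAndInsert performs $O(n)$ operations on integers of $O(\log(V+k))$ bits, so it takes polynomial time on these instances as well.

## 5 Conclusion

For integer votes on a word RAM, house monotonicity and the quota rule can be met together in optimal linear time, and single seats can be looked up in polylogarithmic time. The choice of method is essential, since the classical Quota method is NP-hard to evaluate on binary input.

Our results are asymptotic. We have not implemented the algorithm, and we make no claim about its speed in practice. We leave open whether queries are possible in time $O(\log n)$, independent of $V$. We also do not know whether a lottery over such methods can be exactly proportional in expectation, as in [GPP22], and still be evaluated in polynomial time.

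## A Scope of the Method

Properties (P2) and (P3) do not prevent a smaller party from receiving more seats than a larger one, and Theorem 7 does not exclude this either. It can be repaired by sorting. Order the parties so that $v_1\le\dots\le v_n$, and give party $i$ the $i$th smallest entry of $\mathbf s(k)$.

Order statistics are monotone functions of a vector, so (P2) is preserved. The vectors of lower and upper quotas are already sorted, so (P3) is preserved for the same reason. This variant takes time $O(n\log n)$. We do not claim the query bounds for it.

Rational votes have to be scaled to integers first, and $V$ then denotes the scaled total. The outcome may depend on the scale. Dividing the votes by their greatest common divisor removes this dependence, at a cost of $O(n+\log V)$ operations.

## B Lemmata and Proofs

### B.1 Proof of Lemma 2

Applying (1) to the two ends of one interval shows that this interval admits a nonempty range of consecutive integers.

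Fix integers $t_1<t_2$, and consider the intervals whose ranges lie in $(t_1,t_2]$. If there are any, let $x$ be their smallest left end and $y$ their largest right end. Then $\varphi(x)\ge t_1$ and $\psi(y)\le t_2$, so their number is at most

$$N(x,y)\le\psi(y)-\varphi(x)\le t_2-t_1.$$

For an arbitrary subfamily, split the union of its ranges into maximal runs of consecutive integers. Each range lies in one run, so summing the bound over the runs gives Hall's condition. Thus some matching serves all intervals.

Glover [Glo67] proved that, when every neighborhood is a range of integers, one obtains a maximum matching by giving each integer in turn to an available neighbor whose range ends first. Our greedy rule does this, because $\psi$ is nondecreasing. $\square$

### B.2 Proof of Lemma 3

Stretch the axis by the factor $U$. The windows of party $i$ then have length $T_i:=U/u_i$, and we call their ends $jT_i$ its *breakpoints*. We have $\sum_i1/T_i=1$, and (2) gives

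$$2<T_3\le3\le T_2\le T_1<2T_3.\tag{7}$$

A window $(a,b]$ contains $(t-1,t]$ exactly if $\lceil a\rceil<t\le\lfloor b\rfloor$. We therefore define $g$ by the greedy rule with $\varphi=\lceil\cdot\rceil$ and $\psi=\lfloor\cdot\rfloor$.

To check (1), let $0\le x<y\le U$. If every party has a breakpoint in $[x,y]$, then

$$N(x,y)=\sum_{i=1}^3\bigl(\lfloor y/T_i\rfloor-\lceil x/T_i\rceil\bigr)\le\lfloor y\rfloor-\lceil x\rceil.$$

Otherwise some party has no breakpoint there, and so $y-x<T_1<2T_3$. That party has no window in $(x,y]$, and each of the other two has at most one. If $N(x,y)=1$, then $y-x\ge T_3>2$. If $N(x,y)=2$, then $y-x\ge T_2\ge3$. In both cases

$$\lfloor y\rfloor-\lceil x\rceil>y-x-2\ge N(x,y)-1,$$

which proves (1). By Lemma 2, the $U$ claims receive distinct integers from $[1..U]$. So $g$ is a bijection with the required property.

We turn to the running time. Each party's claims are served in order. The vector $\mathbf r(t)=(r_1(t),r_2(t),r_3(t))$ therefore describes the state of the greedy rule after $t$ steps, and one further step takes constant time.

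Say that a breakpoint $jT_i$ *pins* the integer $t\in[0..U]$ if $|jT_i-t|<1$. In that case $r_i(t)=j$. Indeed, the first $j$ claims of party $i$ receive integers at most $jT_i<t+1$, and all its later claims receive integers at least $jT_i+1>t$. If breakpoints of two different parties pin $t$, we know all of $\mathbf r(t)$, since its entries sum to $t$.

We claim that for each integer $t_0$ with $0\le t_0\le U-20$, one of the 19 integers in $(t_0,t_0+20)$ is pinned by two parties. If the three vote counts are equal, every multiple of $3$ is pinned by all of them. Otherwise $2<T_3<3$, and we count as follows.

- The open interval $(t_0,t_0+20)$ contains at least $\sum_i(20/T_i-1)=17$ breakpoints, counted separately for each party. Each of them pins at least one of the 19 integers.
- The open interval $(t_0+1,t_0+19)$ contains at least six breakpoints of party 3. No two consecutive ones are both integers. So at least three are not integers, and each of these pins two of the 19 integers.

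There are thus at least 20 incidences, and some integer is pinned by two breakpoints. These are less than $2$ apart, so by (7) they belong to different parties. This proves the claim.

To compute $\mathbf r(t)$ for $t\ge20$, find such an integer with $t_0=t-20$ and run the greedy rule from there. For $t<20$, start from $\mathbf r(0)=\mathbf 0$. Comparing $\mathbf r(t-1)$ with $\mathbf r(t)$ gives $g^{-1}(t)$. Finally, $g(c)$ is found by trying the fewer than six integers that the window of $c$ admits. $\square$

### B.3 Proof of Lemma 4

Let $u_1\le u_2$ be a pair formed in class $\ell$, and let $u_3$ be the party that completes it. Then $u_2\le\tau\le u_3<2^{\ell+1}\le2u_1$. The numbers $\tau-u_1$ and $\tau-u_2$ have the same bit length, so $\tau-u_1\le2(\tau-u_2)$. This gives

$$2u_2\le u_1+\tau\le u_1+u_3,$$

and the triple is good. Its vote total is at least $3\cdot2^\ell$, so the parent belongs to a higher class.

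Since $0\le\tau-u<2^\ell$, there are at most $\ell+1$ buckets. They hold at least $2p$ parties, and a maximal pairing leaves at most one party per bucket unpaired. So at least $p-(\ell+1)/2$ triples are formed. The number of parties left in the class is at most

$$n_\ell-3p+\tfrac32(\ell+1)\le2+\tfrac32(\ell+1)\le2\ell+4.$$

This bound also holds if $n_\ell<3$, and no party enters the class later.

We keep the nonempty classes and buckets in small sets. With linear-time rank selection, class $\ell$ then takes time $O(n_\ell)$. Each merge reduces the number of parties by two, so $n$ initial parties give rise to at most $n/2$ new ones. Every party is processed once, and hence $\sum_\ell n_\ell\le3n/2$. $\square$

### B.4 Proof of Lemma 5

Write $F:=F_{\mathcal C}$, $G:=F_{\mathcal D}$ and $F':=F+G$. Fix a cell $J=(\lambda,\rho]$, and let $\mathcal C_J$ and $\mathcal D_J$ be the old and new claims taken for it. Their intervals $W_c\cap J$ are nonempty, because the interval of an old claim contains its position.

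No window of $\mathcal D$ crosses a cell boundary. So $G(\lambda)$ and $G(\rho)$ are integers, and their difference is $|\mathcal D_J|$. Together with (3), this gives

$$\lfloor F'(\rho)\rfloor-\lfloor F'(\lambda)\rfloor=\lfloor F(\rho)\rfloor-\lfloor F(\lambda)\rfloor+|\mathcal D_J|=|\mathcal C_J|+|\mathcal D_J|.\tag{8}$$

We check (1) for $\lambda\le x<y\le\rho$. Suppose that $N_{\mathcal C}$ old claims and $N_{\mathcal D}$ new claims satisfy $W_c\cap J\subseteq(x,y]$.

First let $\lambda<x$ and $y<\rho$. Then the whole window of each of these claims lies in $(x,y]$, so each contributes a full unit of mass there. Hence $F'(y)\ge F'(x)+N_{\mathcal C}+N_{\mathcal D}$, and taking floors gives (1).

Now let $x=\lambda$ or $y=\rho$. The old claims that we count have their positions in $(x,y]$, so (3) yields

$$N_{\mathcal C}\le\lfloor F(y)\rfloor-\lfloor F(x)\rfloor.$$

For the new claims we have $G(y)\ge G(x)+N_{\mathcal D}$. At least one of $G(x)$ and $G(y)$ is an integer. So there is an integer $\mu$ with $G(x)\le\mu$ and $\mu+N_{\mathcal D}\le G(y)$. It follows that

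$$\lfloor F'(y)\rfloor-\lfloor F'(x)\rfloor\ge\bigl(\lfloor F(y)\rfloor+\mu+N_{\mathcal D}\bigr)-\bigl(\lfloor F(x)\rfloor+\mu\bigr)\ge N_{\mathcal C}+N_{\mathcal D}.$$

By Lemma 2, the claims taken for $J$ receive distinct integers in $(F'(\lambda),F'(\rho)]$. By (8), they use all of these integers. As $J$ runs over the cells, these sets of integers partition $[1..|\mathcal C\cup\mathcal D|]$, so we obtain a bijection. By (3), the new position of each claim lies in $W_c\cap J$. $\square$

### B.5 Proof of Lemma 6

Let $I_0:=(z-16L,z+16L]$. Let $I_1$ be the union of the odd cells inside $I_0$, and let $I_2$ be the union of the even cells inside $I_1$. Cells have length $2L$, so $I_2\supseteq(z-12L,z+12L]$. It suffices to carry out Step 1 of the stage in $I_1$ and Step 2 in $I_2$. This involves $O(1)$ cells.

We first count the claims involved. Let $P<P_\ell$ be the vote total of the roots from earlier stages. At most $32PL+1$ old claims have their position in $I_0$. A root of class $\ell$ has between $1/L$ and $2/L$ votes. There are thus at most $P_\ell L$ such roots, and each has $O(1)$ windows that meet $I_0$. These windows can be listed in constant time per root. Altogether we handle $O(P_\ell L)$ claims, and by Lemma 4

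$$1\le P_\ell L\le\sum_{\ell'\le\ell}(2\ell'+4)\,2^{\ell'+1-\ell}\le4(2\ell+4)=O(\log V).$$

All sets that occur are therefore small. The ends of the intervals $W_c\cap J$ lie in $[0,1]$ and have denominators at most $V$, so we can sort them in linear time. Once the mass function is known at these ends, a priority queue runs the greedy rule in linear time. Here we use that, by (8), a cell has as many integers as claims.

In Step 1, the new mass function on an odd cell $J=(\lambda,\rho]$ is

$$F'(x)=P\cdot\min\{1,\max\{0,x\}\}+F_{\mathcal D_J}(x)+G(\lambda),$$

in the notation of Section B.4. We evaluate the first two terms at all interval ends, and at the midpoint of $J$, in one sweep. The sweep maintains the slope and the intercept of the current linear piece, which are integers of $O(\log V)$ bits.

We do not know the third term, but it is an integer. Omitting it shifts all numbers assigned in $J$ by the same amount and changes no decision of the greedy rule. By (3), comparing a shifted number with the shifted mass at the midpoint tells us which half of $J$ contains the new position. Equivalently, it tells us which even cell contains it.

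This is all that Step 2 needs from Step 1, because the greedy rule depends only on the claims taken for a cell and on the new mass function. In Step 2 that function is $P_\ell x$ on $[0,1]$. We thus obtain the exact numbers $h(c)$, and the positions $h(c)/P_\ell$, of all claims that end the stage in $I_2$. $\square$

## C Index of Used Notation

| Symbol | Meaning |
|---|---|
| $n$, $v_i$, $V$, $k$ | number of parties, votes, vote total, house size |
| $s_i(k)$ | seats of party $i$ in a house of size $k$ |
| $c=(i,j)$, $W_c=(a_c,b_c]$ | a claim and its window |
| $h$, $\operatorname{pos}(c)$ | a placement or numbering, and the position of a claim |
| $F_{\mathcal C}$ | mass function of the set $\mathcal C$ of claims |
| $N(x,y)$ | number of intervals inside $(x,y]$ |
| $g$, $r_i(t)$ | matching of a good triple, and the resulting division of $t$ seats |
| $\ell$, $L=2^{-\ell}$ | a class, and the bound on its window lengths |
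| $m$ | number of roots left by Merge |
| $P_\ell$ | vote total of the roots of class at most $\ell$ |
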